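# Local convergence and non-convergence of the Jacobi-Davidson method for the generalised nonsymmetric eigenproblem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyse the Jacobi-Davidson method with subspace acceleration and Ritz or harmonic extraction near a simple finite eigenvalue of a regular pencil. No separation of the projected eigenvalues is assumed. We identify a threshold $\nu$ for the inner tolerance. Below $\nu$ the method converges locally for every inner solver and restart strategy, and above $\nu$ it can stagnate arbitrarily close to the eigenvector. The threshold vanishes exactly when a certain numerical range contains zero. If zero is an interior point, then for every length $2\le m\le n-1$ of single-vector restarts there are open sets of arbitrarily accurate preconditioners for which the method, with a fixed normalisation vector, fails from all but an arbitrarily small proportion of nearby starting vectors. Finally, for each $m$ we give a nearly normal matrix of order $2m$, and an open set of starting vectors, on which the restarted Ritz method is locally at best sublinear even with exact solves. In all these cases the method without subspace acceleration converges locally.

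**Key words.** Jacobi-Davidson method, inexact solves, restarting, nonsymmetric generalised eigenproblem

**AMS subject classifications.** Primary 65F15. Secondary 15A60, 65F50.

## 1. Introduction

Let $A,M\in\mathbb C^{n\times n}$, $n\ge3$, form a regular pencil, where $M$ may be singular. We seek a simple finite eigenvalue $\lambda_1$ and its eigenvector $x_1$ in

$$Ax=\lambda Mx. \tag{1.1}$$

The Jacobi-Davidson method [4, 14, 15] solves a Newton-type correction equation approximately, adds the correction to a search space, and extracts the next iterate by projection. The *simplified* method adds the correction to the iterate instead. With exact solves it is Rayleigh quotient iteration, which is why Jacobi-Davidson is usually described as quadratically convergent.

Freitag and Spence [6] proved local convergence of the inexact simplified method for (1.1), with bounds governed by the separation of $\lambda_1$ from the deflated pencil. They suggested reading their results as worst-case results for the subspace method, which is the one used in practice. We determine when such a transfer is valid.

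Hermitian problems are treated in [12, 16]. For nonsymmetric problems, the standard bounds for Ritz vectors need the uniform separation condition of Jia and Stewart [11], which is a hypothesis on the spaces that the algorithm generates. The recent quadratic convergence theorem of Grigori, Park and Simunec [8] assumes it for sketched Ritz extraction, and they use refined vectors to avoid it. Jia and Li [10] compare inexact expansions with exact ones. Ritz vectors are known to fail on specially chosen subspaces [11, 13]. Jacobi-Davidson is also known to be able to break down at a defective Ritz value [7, 17]. These results leave open whether bad subspaces are isolated accidents of the iteration. We show that the iteration can be attracted to them.

There are three results.

1. **A sharp threshold (Theorem 3.1).** The simplified method converges locally for every relative tolerance $\tau<1$. The subspace method is guaranteed to do so if $\tau<\nu$, and is not if $\tau>\nu$, where $\nu$ is given by (2.3).
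2. **Failure from most starting vectors (Theorem 4.1).** This holds for *every* pencil whose deflated numerical range has zero in its interior. It concerns single-vector restarts of any length $2\le m\le n-1$, a fixed normalisation vector, and suitable fixed preconditioners of arbitrarily high accuracy.
3. **Sublinear convergence with exact solves (Theorem 5.1).** For an explicit matrix, the error after $i$ cycles of length $m$ is at least of order $i^{-m}$. This holds on an open set of starting vectors, for every choice of Ritz pairs, as long as the iterates stay near $x_1$. For $m=2$ it extends to almost every initial error direction.

Section 2 describes the method and its linearisation. Sections 3, 4 and 5 prove the three results, and section 6 states their scope. Arithmetic is exact, norms are Euclidean, and "smooth" refers to real coordinates.

## 2. The method and its linearisation

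Put $F=A-\lambda_1M$. Since $\lambda_1$ is simple, $\ker F=\operatorname{span}\{x_1\}$ and $Mx_1\notin\operatorname{range}F$.

Fix a nonsingular $N$ with $(Nx_1)^HMx_1\ne0$. A *Petrov pair* $(\theta,x)$ of a subspace $V$ satisfies $0\neq x\in V$ and $(A-\theta M)x\perp NV$. The choice $N=I$ gives Ritz extraction, and $N=A-\sigma M$ gives harmonic extraction with target $\sigma$. For $x$ near $x_1$ define

$$\rho(x)=\frac{(Nx)^HAx}{(Nx)^HMx},\qquad P(x)=I-\frac{Mx(Nx)^H}{(Nx)^HMx},\qquad r(x)=(A-\rho(x)M)x=P(x)Fx .$$

As in [14], the correction is orthogonal to a normalisation vector $h$. This may be $x$, $M^HMx$ or a fixed vector. Its value $h_1$ at $x_1$ must satisfy $h_1^Hx_1\ne0$.

**Algorithm 2.1 (Inexact Jacobi-Davidson).** Input: $x$. Set $V=\operatorname{span}\{x\}$. While $r(x)\neq0$:

1. Choose $\tau<1$ and find $s\perp h$ with
$$\|P(x)(A-\rho(x)M)s+r(x)\|\le\tau\|r(x)\|. \tag{2.1}$$
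2. If $s\in V$, stop (*breakdown*). Otherwise add $s$ to $V$.
3. Replace $x$ by the Petrov vector of $V$ whose value is nearest to $\rho(x)$. Keep $x$ if it is itself a Petrov vector.
4. Optionally restart, replacing $V$ by a subspace of $V$ that contains $x$.

We write JD($m$) for the version that restarts with $\operatorname{span}\{x\}$ whenever $\dim V=m$. The steps between two restarts form a *cycle*.

Let $\mathcal X=h_1^\perp$, and scale iterates as $x=x_1+p$ with $p\in\mathcal X$. Put $L=P(x_1)F$, and let $N_0w$ be the component of $Nw$ orthogonal to $Nx_1$. Both $L$ and $N_0$ annihilate $x_1$ and map $\mathcal X$ bijectively onto $(Nx_1)^\perp$. Hence

$$c(p,w)=(N_0w)^HLp=(Nw)^HLp \tag{2.2}$$

is a nondegenerate sesquilinear form on $\mathcal X$. Define

$$\mathcal N=\{c(w,w):w\in\mathcal X,\ \|w\|=1\},\qquad \nu=\min_{0\ne w\in\mathcal X}\frac{|c(w,w)|}{\|Lw\|\,\|N_0w\|}. \tag{2.3}$$

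The number $\nu$ is a total antieigenvalue in the sense of Gustafson [9]. It does not depend on $h$, and $\nu=0$ if and only if $0\in\mathcal N$.

Call a subspace $W\subseteq\mathcal X$ *nondegenerate* if $c$ is nondegenerate on it. In that case define the projector $\Pi_W$ by $p-\Pi_Wp\in W$ and $c(\Pi_Wp,W)=0$.

**Lemma 2.2.** *Let $W$ range over a compact set of nondegenerate subspaces. There is a disc about $\lambda_1$ such that, for all small $e\in\mathcal X$, the space $\operatorname{span}\{x_1+e\}+W$ has exactly one Petrov pair with value in the disc. Its vector is $x_1+\Gamma(e,W)$, where $\Gamma$ is smooth and, uniformly in $W$,*
$$\Gamma(e,W)=\Pi_We+O(\|e\|^2).$$

*Proof.* We seek $(\theta,w)\in\mathbb C\times W$ such that $(A-\theta M)(x_1+e+w)$ is orthogonal to $N(x_1+e)$ and $NW$. For $e=0$, a solution is $(\lambda_1,0)$. The linearised conditions are
$$F(e+w)-(\theta-\lambda_1)Mx_1\perp Nx_1,\ NW .$$
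The first condition determines $\theta$ and turns this vector into $L(e+w)$. The second then gives $e+w=\Pi_We$. Thus the Jacobian in $(\theta,w)$ is nonsingular.

Its determinant is the derivative at $\lambda_1$ of the determinant of the projected pencil for $e=0$. That determinant therefore has a simple zero at $\lambda_1$. The implicit function theorem, Rouché's theorem and compactness finish the proof. ∎

Near $x_1$, step 3 selects this pair. All other Petrov vectors of these spaces lie outside a fixed neighbourhood of $x_1$, since $\rho$ is continuous there.

**Lemma 2.3.** *For small $p$ we have $r(x)=Lp+O(\|p\|^2)$. If $s\perp h$ satisfies (2.1), then $x+s$ is a multiple of $x_1+e$, where $e\in\mathcal X$ and*
$$\|Le\|\le\tau\|r(x)\|+O(\|p\|^2).$$

*Proof.* The first claim follows from $r(x)=P(x)Fp$. The matrix $P(x)(A-\rho(x)M)=L+O(\|p\|)$ is bounded below on $h^\perp$, so $s=O(\|p\|)$. Write $s=s'+\beta x_1$ with $s'\in\mathcal X$. Then $\beta=O(\|p\|^2)$ and $e=(p+s')/(1+\beta)$. So $Le$ differs from the vector in (2.1) by $O(\|p\|^2)$. ∎

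In particular, the simplified method converges locally with asymptotic factor at most $\tau$, and quadratically if $\tau=O(\|r\|)$. This is the usual behaviour of an inexact Newton method [2].

## 3. The threshold for the inner tolerance

**Theorem 3.1.**

(a) *Suppose the tolerances satisfy $\tau^{(i)}\le\tau<\nu$. For all starting vectors near $x_1$, all corrections satisfying (2.1) and all restart strategies, Algorithm 2.1 converges without breakdown, and*
$$\|r^{(i+1)}\|\le\Big(\frac{\tau^{(i)}}{\nu}+C\|r^{(i)}\|\Big)\|r^{(i)}\|. \tag{3.1}$$

(b) *Suppose $\nu<\tau<1$. Arbitrarily close to $x_1$ there are non-eigenvectors $x$ with the following property. Corrections satisfying (2.1) can be chosen so that every step begun with $\dim V\le n-2$ enlarges $V$ and leaves $x$ unchanged, whatever restarts are made.*

*Proof.* (a) Since $\nu>0$, every subspace of $\mathcal X$ is nondegenerate, and Lemma 2.2 holds uniformly over all of them. The expanded search space is $\operatorname{span}\{x_1+e\}+W$, with $W=V\cap\mathcal X$ and $e$ as in Lemma 2.3.

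Put $g=L\Pi_We$, so that $Le=g+Lw$ for some $w\in W$. Since $g\perp N_0w$, Bessel's inequality and (2.3) give
$$|g^HLw|\le\sqrt{1-\nu^2}\,\|g\|\,\|Lw\|.$$
Therefore $\|Le\|\ge\nu\|g\|$. The new residual is $g+O(\|p\|^2)$, which proves (3.1). As $\|p\|$ and $\|r\|$ are comparable near $x_1$, convergence follows by induction. The estimate also holds if $s\in V$. In that case $x$ would not change, so breakdown would contradict it.

(b) Let $w$ attain the minimum in (2.3), and let $g\neq0$ be the component of $Lw$ orthogonal to $N_0w$. Some multiple $s_0$ of $w$ satisfies $\|Ls_0+g\|=\nu\|g\|$. Take $p\in\mathcal X$ with $Lp=g$, and put $x=x_1+\epsilon p$.

The vectors $h_1$ and $N^Hg\neq0$ are independent, because only the second is orthogonal to $x_1$. Hence, as $\epsilon\to0$,
$$\mathcal S_\epsilon:=\{h,\ N^Hr(x)/\epsilon\}^\perp\ \longrightarrow\ \{h_1,\ N^Hg\}^\perp\ni s_0 .$$
For small $\epsilon$, a nonempty open subset of $\mathcal S_\epsilon$ therefore satisfies (2.1). Choose all corrections from it.

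Then $V$ stays in the hyperplane $\operatorname{span}\{x\}+\mathcal S_\epsilon=(N^Hr(x))^\perp$, so $x$ remains a Petrov vector. If $\dim V\le n-2$, then $V$ does not contain $\mathcal S_\epsilon$, and the correction can be chosen outside $V$. ∎

Let $(T_{22},S_{22})$ be the trailing blocks of a generalised Schur form of $(A,M)$ with $\lambda_1$ in first position. As in [6], put $\operatorname{sep}=\|(T_{22}-\lambda_1S_{22})^{-1}\|^{-1}$.

**Corollary 3.2.** *For harmonic extraction, suppose that $\gamma=|\sigma-\lambda_1|\,\|S_{22}\|/\operatorname{sep}<1$. Then $\nu\ge\sqrt{1-\gamma^2}$.*

*Proof.* Here $Nx_1$ is a multiple of $Mx_1$. In Schur coordinates, $L=T_{22}-\lambda_1S_{22}$ and $N_0=T_{22}-\sigma S_{22}$. Thus $\|N_0w-Lw\|\le\gamma\|Lw\|$, and the sine of the angle between these vectors is at most $\gamma$. ∎

The shift condition (3.16) of [6] is $\gamma<1/2$. If the target satisfies it, every $\tau\le\sqrt3/2$ is safe for the harmonic subspace method.

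**Example 3.3 (Standard eigenproblems).** For $M=N=I$ and $h_1=x_1$, the set $\mathcal N$ is the numerical range of $T_{22}-\lambda_1I$. This can surround zero even for an exterior eigenvalue. Take
$$A=\begin{bmatrix}0&0&0\\0&-1&a\\0&0&-1\end{bmatrix},\qquad a>2 .$$
Then $\lambda_1=0$ is rightmost and perfectly conditioned, while $\mathcal N$ is the disc with centre $-1$ and radius $a/2$. For harmonic extraction with $\sigma>0$, the form $c$ is congruent to $I+\sigma(T_{22}-\sigma I)^{-1}$. Zero is then interior to $\mathcal N$ whenever $\sigma(a-2)>2$.

**Example 3.4 (Linearised Navier-Stokes equations).** The flow problems in [6] have
$$A=\begin{bmatrix}A_{11}&A_{12}\\A_{12}^H&0\end{bmatrix},\qquad M=\begin{bmatrix}M_1&0\\0&0\end{bmatrix},$$
with $M_1$ positive definite. A pure pressure vector $w$ satisfies $w^HFw=0$, and incompressibility of $x_1$ gives $x_1^HFw=0$. Hence Ritz extraction has $\nu=0$ at every simple finite eigenvalue.

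## 4. Failure with a fixed, accurate preconditioner

Theorem 3.1(b) uses special starting vectors and special corrections. We now remove both features.

In this section $h$ is fixed. The correction is one application of a fixed preconditioner $K\approx F$:

$$P(x)Ks=-r(x),\qquad s\perp h. \tag{4.1}$$

Equivalently, $s\in\mathcal X$ and $Ks+Ax\in\operatorname{span}\{Mx\}$. Thus $s=s(p)$ is holomorphic for small $p$, and

$$s(p)=-Bp+O(\|p\|^2),\qquad B=(P(x_1)K|_{\mathcal X})^{-1}L|_{\mathcal X}.$$

As $K\to F$ we have $B\to I$. So, for $K$ close enough to $F$, (4.1) meets any prescribed tolerance $\tau>0$ near $x_1$. One step of right-preconditioned GMRES from zero gives the same direction.

**Theorem 4.1.** *Suppose that $0$ is an interior point of $\mathcal N$. Let $2\le m\le n-1$ and $\eta>0$. Every neighbourhood of $A-\lambda_1M$ contains a nonempty open set of nonsingular matrices $K$ with the following property.*

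*For all sufficiently small $\epsilon$, and all $p$ in the ball $\{p\in\mathcal X:\|p\|\le\epsilon\}$ outside a set of relative volume at most $\eta$, JD($m$) with the correction (4.1), started at $x_1+p$, converges to or breaks down at a vector that is not an eigenvector.*

The reason is that a restart preserves the direction of the error, and these directions can converge to one for which projection makes no progress. Studying error directions under restarts goes back to Akaike [1] and Forsythe [5]. Embree [3] exhibits related stagnation for restarted GMRES.

### 4.1. Reduction to a linear iteration

Put $d=m-1$ and $W_j(p)=\operatorname{span}\{Bp,\dots,B^jp\}$. Call $p$ *regular* if $p,Bp,\dots,B^dp$ are independent and $W_1(p),\dots,W_d(p)$ are nondegenerate. For regular $p$ define
$$\Phi(p)=\Pi_{W_d(p)}\,p .$$
This map satisfies $\Phi(\zeta p)=\zeta\Phi(p)$ for $\zeta\ne0$.

If $\Phi(a)=a$, then $D\Phi(a)-I$ has range in $W_d(a)$, because $\Phi(p)-p$ lies in $W_d(p)$ and vanishes at $a$. A regular fixed point $a$ is a *trap* if the real-linear map $D\Phi(a)|_{W_d(a)}$ has spectral radius less than one. Nonzero multiples of traps are traps. We say that $p$ is *captured* if all the vectors $\Phi^k(p)$ are regular and their directions converge to the direction of a trap.

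The rescaled maps $\Gamma_\epsilon(p,W)=\Gamma(\epsilon p,W)/\epsilon$ and $s_\epsilon(p)=s(\epsilon p)/\epsilon$ extend smoothly to $\epsilon=0$, with values $\Pi_Wp$ and $-Bp$. The next lemma needs care, because successive corrections become almost parallel near a trap.

**Lemma 4.2.** *Let $\hat p$ be regular for the preconditioner $K_0$. There are subspaces $\widetilde W_j(\epsilon,p)$, smooth in $(\epsilon,p,K)$ near $(0,\hat p,K_0)$, with $\widetilde W_j(0,p)=W_j(p)$ and the following property. For $\epsilon>0$, a cycle started at $x_1+\epsilon p$ either breaks down at a non-eigenvector or ends at $x_1+\epsilon\Phi_\epsilon(p)$, where*
$$\Phi_\epsilon(p)=\Gamma_\epsilon\big(p,\widetilde W_d(\epsilon,p)\big).$$

*Proof.* Put $\widetilde W_0=\{0\}$ and $\widetilde W_1=\operatorname{span}\{s_\epsilon(p)\}$. Suppose the spaces are defined up to index $j$, where $1\le j<d$. For $i\le j$ let $p_i=\Gamma_\epsilon(p,\widetilde W_i)$ and $y_i=x_1+\epsilon p_i$.

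Both $r(y_{j-1})$ and $r(y_j)$ are orthogonal to $Ny_{j-1}$ and $N\widetilde W_{j-1}$. Subtract them and apply $P(y_{j-1})$, which fixes their difference. We find that $v=p_j-p_{j-1}\in\widetilde W_j$ satisfies
$$P(y_{j-1})(A-\rho(y_j)M)v\perp N\widetilde W_{j-1}.$$
These are $j-1$ linear conditions on $v$ with smooth coefficients. At $\epsilon=0$ they read $c(v,W_{j-1}(p))=0$. By nondegeneracy, their solutions in $\widetilde W_j$ are the multiples of a smooth vector $v_j\notin\widetilde W_{j-1}$.

Write $p_j-p_{j-1}=\alpha_jv_j$ and define
$$u_j=\int_0^1Ds_\epsilon\big(p_{j-1}+t(p_j-p_{j-1})\big)v_j\,dt,\qquad \widetilde W_{j+1}=\widetilde W_j+\operatorname{span}\{u_j\}.$$
At $\epsilon=0$ we have $u_j=-Bv_j$. Hence $\widetilde W_{j+1}$ is smooth and equals $W_{j+1}(p)$ there.

Since $s_\epsilon$ is holomorphic, $s_\epsilon(p_j)-s_\epsilon(p_{j-1})=\alpha_ju_j$. Suppose the algorithm has reached $\operatorname{span}\{y_0\}+\widetilde W_j$, so that $s_\epsilon(p_{j-1})\in\widetilde W_j$. If $\alpha_j\ne0$, its next space is $\operatorname{span}\{y_0\}+\widetilde W_{j+1}$. If $\alpha_j=0$, it breaks down at $y_j$. In that case $r(y_j)\neq0$ by Lemma 2.3, because $p\notin\widetilde W_j$ implies $p_j\ne0$. ∎

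**Lemma 4.3.** *Let $\hat p$ be captured for $K_0$. For all $(\epsilon,p,K)$ near $(0,\hat p,K_0)$ with $\epsilon>0$, JD($m$) started at $x_1+\epsilon p$ converges to or breaks down at a non-eigenvector.*

*Proof.* First let $(\epsilon,p,K)$ be near $(0,a,K_0)$, where $a$ is a trap, and put $p'=\Phi_\epsilon(p)$. Extracting twice from the same space changes nothing, so $p'=\Gamma_\epsilon(p',\widetilde W_d(\epsilon,p))$. Hence
$$\Phi_\epsilon(p')-p'=\Gamma_\epsilon\big(p',\widetilde W_d(\epsilon,p')\big)-\Gamma_\epsilon\big(p',\widetilde W_d(\epsilon,p)\big)=(J+o(1))(p'-p),$$
where $J$ is the derivative at $a$ of $y\mapsto\Pi_{W_d(y)}a$.

The range of $J$ lies in $W_d(a)$, and $D\Phi(a)=\Pi_{W_d(a)}+J$. So $J$ agrees with $D\Phi(a)$ on $W_d(a)$ and has spectral radius less than one. In a suitable norm, successive steps therefore contract by a fixed factor throughout a neighbourhood of $(0,a,K_0)$. The first step tends to zero as $(\epsilon,p,K)\to(0,a,K_0)$. Every orbit from a smaller neighbourhood thus stays near $a$ and converges to a nonzero limit. The intermediate Petrov vectors have the same limit, since $\widetilde W_j\subseteq\widetilde W_d$.

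Apply this with $\epsilon=0$ and use homogeneity. It shows that $\Phi^k(\hat p)$ converges to a nonzero vector, which is a multiple of a trap and hence a trap. By Lemma 4.2, nearby nonlinear orbits reach the smaller neighbourhood of this trap in finitely many cycles, unless they break down. They then converge to $x_1+\epsilon p_\infty$ with $p_\infty\ne0$, or break down. By Lemma 2.3, this limit has nonzero residual. ∎

### 4.2. Construction of the preconditioner

Call $v\neq0$ *isotropic* if $c(v,v)=0$. Call a two-dimensional subspace *hyperbolic* if it has a basis of isotropic vectors $a,b$ with $0<|c(a,b)|<|c(b,a)|$. Such a plane is nondegenerate.

**Lemma 4.4.** *If $a$ is isotropic and $|c(a,v)|$, $|c(v,a)|$ are nonzero and different, then $\operatorname{span}\{a,v\}$ is hyperbolic. The hyperbolic planes form an open set, which is nonempty if $0$ is interior to $\mathcal N$.*

*Proof.* Under the first hypothesis,
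$$\zeta\mapsto c(v+\zeta a,v+\zeta a)=c(v,v)+\zeta c(a,v)+\bar\zeta c(v,a)$$
is a real-affine bijection of $\mathbb C$. Its zero gives the second isotropic vector. The same formula shows that both isotropic lines of a hyperbolic plane are nondegenerate zeros, which proves openness.

Suppose that $0$ is interior to $\mathcal N$ but no plane is hyperbolic. Write $c(v,w)=w^HGv$. For each isotropic $v$, the first part and continuity give $|w^HGv|=|w^HG^Hv|$ for all $w$. So $v$ is an eigenvector of $G^{-H}G$ with a unimodular eigenvalue.

Fix an isotropic $a$, and multiply $G$ by a unimodular scalar so that the eigenvalue of $a$ is $-1$. Write $G=G_1+iG_2$ with $G_1,G_2$ Hermitian. Then $G_1a=0$ and $G_2a\ne0$.

Since $0$ is interior to $\mathcal N$, the matrix $G_1$ is indefinite. The vectors with $v^HG_1v=0$ and $G_1v\ne0$ therefore span $\mathcal X$, and one of them has $a^HG_2v\ne0$. For this $v$, the vector $v+\zeta a$ is isotropic for a whole real line of values $\zeta$. So $\operatorname{span}\{a,v\}$ contains infinitely many eigendirections of $G^{-H}G$ and lies in one eigenspace. This forces $G_1v=0$, a contradiction. ∎

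We also use an elementary fact. In a nondegenerate space, the bases whose initial segments all span nondegenerate subspaces are dense. To obtain one, choose a non-isotropic vector, pass to its one-sided $c$-orthogonal complement, and repeat. Density follows because the conditions are the nonvanishing of real polynomials.

**Lemma 4.5.** *Under the hypotheses of Theorem 4.1, there are maps $B$ arbitrarily close to $I$ for which the captured vectors fill more than a proportion $1-\eta$ of the unit ball of $\mathcal X$.*

*Proof.* *Step 1: a family of subspaces.* Take a hyperbolic plane $\mathcal H$ and an isotropic $a_0\in\mathcal H$. The space $\{z:c(\mathcal H,z)=0\}$ is nondegenerate and has dimension $n-3\ge d-1$. Choose in it a nondegenerate subspace $Z$ with basis $z_1,\dots,z_{d-1}$. Then $\mathcal H\subseteq\operatorname{range}\Pi_Z$.

The plane $\operatorname{span}\{a_0,\Pi_Zp\}$ is hyperbolic for almost every $p$. Indeed, the sufficient conditions of Lemma 4.4 ask that certain real polynomials in $p$ be nonzero, and they hold for some $p\in\mathcal H$. By openness and dominated convergence, there is a *non-isotropic* $e\in\mathcal H$ near $a_0$ such that
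$$\mathcal H_p=\operatorname{span}\{e,\Pi_Zp\}$$
is hyperbolic for more than a proportion $1-\eta$ of the unit ball.

Put $R=Z+\operatorname{span}\{e\}$. For these $p$, the space
$$Y_p=R+\operatorname{span}\{p\}=\mathcal H_p\oplus Z$$
is nondegenerate and has dimension $d+1$. Fix a nonzero linear functional $\psi$ vanishing on $R$, and discard the null set where $\psi(p)=0$.

*Step 2: the iteration on directions.* Let $B=I+tE$, where $t$ is real and $E:\mathcal X\to R$ is linear. Every $Y_p$ is invariant under $B$. For $y\in Y_p$ put
$$\mathcal U(y)=\operatorname{span}\{By,EBy,\dots,E^{d-1}By\},\qquad \Psi(y)=\{v\in Y_p:c(v,\mathcal U(y))=0\}.$$
Wherever $\dim\mathcal U(y)=d$, this defines a map on the lines of $Y_p$ that is real-analytic in $(y,E,t)$, including at $t=0$. For $t\ne0$ we have $\mathcal U(y)=W_d(y)$, so $\Phi(y)$ spans $\Psi(y)$ for regular $y$.

Define $E_0$ by $E_0z_j=z_{j+1}$, where $z_d=0$, and by $E_0v=\psi(v)z_1$ on $\operatorname{range}\Pi_Z$. At $(E,t)=(E_0,0)$ and for $y\notin R$, we have $\mathcal U(y)=\operatorname{span}\{y\}+Z$. Thus $\Psi(y)$ is the line of vectors $v\in\mathcal H_p$ with $c(v,\Pi_Zy)=0$. In a hyperbolic basis $a,b$ of $\mathcal H_p$, this is the map

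$$a+\zeta b\ \longmapsto\ a-\frac{c(a,b)}{c(b,a)}\,\bar\zeta\,b . \tag{4.2}$$

So the line of $a$ is a fixed point at which the derivative has spectral radius less than one. It is not in $R$, because $R\cap\mathcal H_p=\operatorname{span}\{e\}$ and $e$ is not isotropic. The orbit of $y$ avoids $R$ and converges to this line unless $\Pi_Zy$ lies on one of countably many lines.

By Fubini's theorem over the spaces $Y_p$, there is a compact subset $\mathcal C$ of the unit ball, of relative volume greater than $1-\eta$, all of whose points have such orbits.

Convergence to an attracting fixed point persists under small smooth perturbations. By compactness, there is a ball $\mathcal E$ about $E_0$ such that, for $p\in\mathcal C$, $E\in\mathcal E$ and all small $t$, the $\Psi$-orbit of $p$ converges to an attracting fixed line outside $R$. Fix a small $t>0$, and let $a(p,E)$ be the vector on this line with $\psi=1$. By the implicit function theorem it is locally unique, continuous in $p$ and real-analytic in $E$.

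*Step 3: the fixed points are generically regular.* Fix $p\in\mathcal C$ and write $Y=Y_p$. We show that $a(p,E)$ is regular for some $E\in\mathcal E$.

Choose $E$ so that $E|_Y$ has distinct eigenvalues. Its invariant hyperplanes are the kernels of its left eigenvectors, one of which is $\psi$. By perturbing the other left eigenvectors, we can make every invariant hyperplane other than $R$ nondegenerate.

Put $a=a(p,E)$ and $W=W_d(a)$. Then $W$ is a hyperplane of $Y$ and $c(a,W)=0$. If $a\in W$, then $B^{-1}W\subseteq W$. So $W$ would be invariant, degenerate and different from $R$, which we have excluded. Hence $a\notin W$. The only vectors $v\in Y$ with $c(v,W)=0$ are the multiples of $a$, so $W$ is nondegenerate.

Next perturb the basis $Ba,\dots,B^da$ of $W$ to a basis $w_1,\dots,w_d$ of $W$ with nondegenerate initial segments. Scale it so that $\psi(w_j)=1=\psi(B^ja)$. Define $S$ on $Y$ by $Sa=a$ and $SB^ja=w_j$. Then $S$ is close to $I$ and preserves $\psi$.

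Replace $E|_Y$ by $SES^{-1}$, leaving $E$ unchanged on a complement of $Y$. The resulting $E'$ lies in $\mathcal E$ and satisfies $(I+tE')^ja=w_j$. Thus $a$ is a regular fixed point for $E'$, and $a=a(p,E')$ by local uniqueness.

Irregularity of $a(p,E)$ is the vanishing of a real-analytic function of $E$, and we have shown that this function is not identically zero. By Fubini's theorem we can fix $E\in\mathcal E$ such that $a(p,E)$ is regular for almost every $p\in\mathcal C$. Each such $a$ is a trap, since the identification $Y/\operatorname{span}\{a\}\cong W_d(a)$ turns $D\Psi$ into $D\Phi(a)|_{W_d(a)}$.

*Step 4: almost all orbits are regular.* Suppose $Y$ contains a regular fixed point. The map $\Phi$ is rational in real coordinates. For each $k$, the points $y\in Y$ for which one of $y,\dots,\Phi^k(y)$ is irregular therefore lie in the zero set of a real polynomial that is nonzero at the fixed point. These sets are null. Another application of Fubini's theorem shows that almost every $p\in\mathcal C$ is captured. Finally, $B\to I$ as $t\to0$. ∎

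*Proof of Theorem 4.1.* Take $B=I+tE$ from Lemma 4.5. Define $K_0p=FB^{-1}p$ for $p\in\mathcal X$, and $K_0x_1=tMx_1$. This preconditioner gives rise to $B$. It is nonsingular because $Mx_1\notin\operatorname{range}F$, and it tends to $F$ as $t\to0$.

Choose a compact set of captured vectors of relative volume greater than $1-\eta$, and cover it by finitely many of the neighbourhoods from Lemma 4.3. This gives one bound on $\epsilon$ and one neighbourhood of $K_0$ that serve the whole set. ∎

**Remark 4.6.** Orthogonalising the correction (4.1) against $x$ or $M^HMx$, by subtracting a multiple of $x$, leaves the search space unchanged. It alters the relative residual in (2.1) by $O(\|p\|)$. The failing runs are therefore also runs of Algorithm 2.1 with the customary normalisations and an arbitrarily small tolerance.

## 5. Sublinear convergence with exact solves

One might hope that decreasing tolerances restore fast convergence, as they do in [6]. Even exact solves need not do so.

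Let $m\ge2$, $\ell=2m-1$ and $\kappa>0$. Let $\omega_1=1,\omega_2,\dots,\omega_\ell$ be the $\ell$th roots of unity, and put

$$A=\begin{bmatrix}0&\kappa e_1^T\\0&U\end{bmatrix},\qquad U=\operatorname{diag}(\omega_1,\dots,\omega_\ell),\qquad M=N=I,\qquad h=x. \tag{5.1}$$

The eigenvalue $\lambda_1=0$ has $x_1=(1,0)$ and $\operatorname{sep}=1$. The eigenvector matrix has condition number $1+O(\kappa)$. Write iterates as $x=(1,p)$, where $p$ has entries $p_1,\dots,p_\ell$. Let $\epsilon_i$ be the value of $\|p\|$ after $i$ cycles.

**Theorem 5.1.** *Apply JD($m$) with exact solves to (5.1), allowing any Ritz pair to be selected at each step. There are constants $\bar\epsilon,C>0$ and an open set $\Omega$, with $x_1$ in its closure, such that the following hold.*

(a) *For a starting vector in $\Omega$, as long as the errors stay below $\bar\epsilon$, either the method breaks down at a non-eigenvector or*
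$$\Big|\frac{\epsilon_{i+1}}{\epsilon_i}-1\Big|\le C\epsilon_i^{1/m}\quad\text{and}\quad \epsilon_i\ge\big(2\epsilon_0^{-1/m}+Ci\big)^{-m},\qquad i\ge1. \tag{5.2}$$

(b) *Let $m=2$ and $0<\beta<1/27$. There is $\epsilon_\beta\in(0,\bar\epsilon]$ with the following property. If a run starts with $|p_1p_2p_3|^2\ge\beta\|p\|^6>0$, keeps its errors below $\epsilon_\beta$ and converges to $x_1$, then it enters $\Omega$. In particular, $\epsilon_{i+1}/\epsilon_i\to1$.*

As $\beta\to0$, the cones in (b) exhaust all directions outside three hyperplanes. Rayleigh quotient iteration, by contrast, converges quadratically from every vector near $x_1$.

### 5.1. Moments and Ritz polynomials

Constants may depend on $m$ and $\kappa$, and $\asymp$ denotes equality up to such constants. For $p\neq0$ put
$$\epsilon=\|p\|,\qquad w_i=|p_i|^2/\epsilon^2,\qquad \mu_j=\sum_iw_i\omega_i^j .$$
The choice $\ell=2m-1$ matters because of the identity $\mu_{\ell-j}=\bar\mu_j$. It lets the moments controlled by the Galerkin conditions determine all the others.

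For $\vartheta\in\mathbb C$ put $d_s=\mu_{s+1}-\vartheta\mu_s$ and $D(p,\vartheta)=\max_{0\le s\le m-2}|d_s|$.

**Lemma 5.2.** *Let $q$ be monic of degree $k-1$, where $2\le k\le m$. Suppose that $\vartheta$ and the zeros of $q$ have modulus at most a sufficiently small $\gamma$. Then, for $1\le j\le k-1$ and $D=D(p,\vartheta)$,*
$$\big(U^jq(U)^{-1}p\big)^H(U-\vartheta I)p=\|p\|^2\big(d_{k-1-j}+O(\gamma D+\gamma^m)\big).$$

*Proof.* Put $i=k-1-j\le m-2$. Since $U$ is unitary,
$$\big(U^jq(U)^{-1}\big)^H=U^i\prod_{q(\zeta)=0}(I-\bar\zeta U)^{-1}=\sum_{l\ge0}a_lU^{i+l},\qquad a_0=1,\quad|a_l|\le(m\gamma)^l .$$
The expression in the lemma is therefore $\|p\|^2\sum_la_ld_{i+l}$.

For $s\le m-2$ we have $|d_s|\le D$. Hence $\mu_s=\vartheta^s+O(D)$ for $0\le s\le m-1$. The identity $\mu_{\ell-s}=\bar\mu_s$ now gives $d_s=O(D+\gamma^{\ell-1-s})$ for $m-1\le s\le\ell-1$. For larger $s$ we use $|d_s|\le2$. The terms with $l\ge1$ thus sum to $O(\gamma D+\gamma^{\ell-1-i})$, and $\ell-1-i\ge m$. ∎

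Consider a cycle started at $x=(1,p)$, with
$$\theta=\rho(x)=\kappa p_1+O(\epsilon^2),\qquad r=r(x)=\big(O(\epsilon^2),\ (U-\theta I)p\big).$$
Suppose that $k\geq2$, that no breakdown has occurred, and that the selected values $\theta_1=\theta,\dots,\theta_{k-1}$ have moduli $\asymp\epsilon$. Put $q(\zeta)=\prod_{j<k}(\zeta-\theta_j)$.

An exact correction adds $(A-\theta_jI)^{-1}$ times the current iterate to the search space. So the $k$-dimensional search space $V_k$ is the Krylov space of $A$ generated by $q(A)^{-1}x$.

For a rational function $f$ without poles at the eigenvalues,
$$f(A)x=\big(f(0)(1-\kappa p_1)+\kappa f(1)p_1,\ f(U)p\big). \tag{5.3}$$
Put $z=q(U)^{-1}p$. Scaling $q(A)^{-1}x$, and subtracting multiples of it from the vectors $A^jq(A)^{-1}x$, gives a basis of $V_k$:

$$b_0=(1,\xi z),\qquad b_j=\big(0,(U^j+\xi'I)z\big)\quad(1\le j<k),\qquad|\xi|\asymp\epsilon^{k-1},\quad\xi'=O(\epsilon^k). \tag{5.4}$$

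Write the orthogonal projection of $r$ onto $V_k$ as
$$\hat r=\sum_{j<k}\beta_jb_j=g(A)q(A)^{-1}x,\qquad g(\zeta)=g(0)+\sum_{j=1}^{k-1}\beta_j\zeta^j .$$
Multiplying by the left eigenvector $(1,-\kappa e_1^T)$ shows that $g(0)=O(\epsilon^{k-1}\|\hat r\|)$.

The monic polynomial
$$\chi(\zeta)=(\zeta-\theta)q(\zeta)-g(\zeta) \tag{5.5}$$
satisfies $\chi(A)q(A)^{-1}x=r-\hat r\perp V_k$. It is therefore the Arnoldi polynomial, and its zeros are the Ritz values. The Ritz vector for a zero $\theta_+$ is a multiple of $\tilde\chi(A)q(A)^{-1}x$, where $\tilde\chi=\chi/(\zeta-\theta_+)$.

### 5.2. A one cycle bound

Define $\delta(x)=D(p,\rho(x))/\epsilon^{m-1}$.

**Lemma 5.3.** *Suppose $\eta=\delta(x)+\epsilon$ is small enough. Then every Ritz value in the cycle started at $x$ equals $\theta(1+O(\eta^{1/m}))$, where $|\theta|\asymp\epsilon$. Every Ritz vector $x_+=(1,p_+)$ in the cycle has $\|p_+\|=\epsilon(1+O(\eta^{1/m}))$. The Ritz vectors of $V_m$ also satisfy $\delta(x_+)=O(\epsilon)$.*

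*Proof.* The hypothesis gives $\mu_j=O(\epsilon)$ for $1\le j\le\ell-1$. Fourier inversion yields $w_i=1/\ell+O(\epsilon)$, so $|\theta|\asymp\epsilon$.

We argue by induction on $k\geq2$. The vectors $b_0,b_1/\epsilon,\dots,b_{k-1}/\epsilon$ have Gram matrix $I+O(\epsilon)$. By (5.4) and Lemma 5.2, for $j\ge1$,
$$b_0^Hr=O(\epsilon^2),\qquad b_j^Hr=O(\eta\epsilon^{k+1}),\qquad b_j^Hb_0=O(\epsilon^{k+1}).$$
Hence $\|\hat r\|$ and $\beta_0$ are $O(\epsilon^2)$. The normal equations with $j\ge1$ then give $\beta_j=O(\eta\epsilon^{k-1})$. Also $g(0)=O(\epsilon^{k+1})$.

Thus the coefficient of $\zeta^j$ in $g$ is $O(\eta\epsilon^{k-j})$ for every $j$. By (5.5), every zero $\zeta$ of $\chi$ is $O(\epsilon)$ and satisfies $|(\zeta-\theta)q(\zeta)|=O(\eta\epsilon^k)$. It therefore lies within $O(\eta^{1/k}\epsilon)$ of an earlier Ritz value. This completes the induction.

For $f=\tilde\chi/q$ we now have $f(0)=1+O(\eta^{1/m})$ and $f(U)=I+O(\epsilon)$. The estimate for $\|p_+\|$ follows from (5.3).

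Finally let $k=m$. The conditions $b_j^H(A-\theta_+I)x_+=0$ give
$$(U^jz)^H(U-\theta_+I)p_+=O(\epsilon^{m+2}),\qquad1\le j\le m-1 .$$
Up to a factor close to one, $z=\tilde\chi(U)^{-1}p_+$. Apply Lemma 5.2 to $p_+$, $\tilde\chi$ and $\theta_+$. For $D_+=D(p_+,\theta_+)$ it gives $D_+\le C(\epsilon D_++\epsilon^m)$. Hence $D_+=O(\epsilon^m)$. ∎

### 5.3. Proof of Theorem 5.1

(a) Let $\Omega=\{x:0<\epsilon<\bar\epsilon,\ \delta(x)<\bar\delta\}$, where $\bar\delta$ is small and $\bar\epsilon$ is small compared with $\bar\delta$. This set is open.

To see that $x_1$ lies in its closure, take a small $\vartheta>0$ and set
$$w_i=\frac1\ell\Big(1+2\operatorname{Re}\sum_{j=1}^{m-1}\vartheta^j\omega_i^j\Big),\qquad p_i=\frac\vartheta\kappa\sqrt{\frac{w_i}{w_1}} . \tag{5.6}$$
Then $\mu_j=\vartheta^j$ for $0\le j\le m-1$, and $\rho(x)=(\vartheta+\epsilon^2\vartheta)/(1+\epsilon^2)=\vartheta$. So $\delta(x)=0$.

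By Lemma 5.3, all Ritz values in a cycle started in $\Omega$ are small and nonzero, so no iterate is an eigenvector. A completed cycle changes the error by a factor of at most two and ends with $\delta=O(\epsilon)$. It therefore ends in $\Omega$ unless the error reaches $\bar\epsilon$.

From the second cycle on, $\eta=O(\epsilon_i)$. This gives the first bound in (5.2). That bound implies $|\epsilon_{i+1}^{-1/m}-\epsilon_i^{-1/m}|=O(1)$, and summation gives the second.

(b) Constants may now depend on $\beta$. Put $\mu=\mu_1$ and $\pi=w_1w_2w_3$, and mark quantities after one cycle by $+$.

*The weights come close to the uniform distribution.* Suppose $\pi\ge\beta$. Then $|\theta|\asymp\epsilon$, and $|\mu|$ is bounded away from one. If $\theta'$ is the rejected Ritz value, then $p_+$ is a nonzero multiple of $(U-\theta'I)z\neq0$. Orthogonality of the new residual to $b_1$ reads
$$z^H(U+\xi'I)^H(U-\theta_+I)(U-\theta'I)z=0. \tag{5.7}$$
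With $\hat\epsilon=\max(\epsilon,\epsilon_+)$, this gives $\theta'=\mu+O(\hat\epsilon)$. We obtain a perturbed form of Akaike's transformation [1]:
$$w_i^+=w_i\,\frac{|\omega_i-\mu|^2}{1-|\mu|^2}\,\big(1+O(\hat\epsilon)\big).$$
Since $\prod_i|\omega_i-\mu|=|1-\mu^3|\ge1-|\mu|^2$, it follows that
$$\pi_+\ge\pi\,\frac{1-C\hat\epsilon}{1-|\mu|^2}. \tag{5.8}$$

If $|\mu|^2\ge C\hat\epsilon$, then $\pi_+\ge\pi$. Otherwise the weights $w_i=(1+2\operatorname{Re}\mu\bar\omega_i)/3$ are close to $1/3$, and $\pi_+>\beta$ if $\epsilon_\beta$ is small. So $\pi\ge\beta$ throughout the run, and $x_1$ is never reached exactly. Since $\epsilon_i\to0$ and $\pi\le1/27$, inequality (5.8) forces $\liminf|\mu|=0$ along the run.

*The moment overtakes the error.* Suppose $\gamma=\max(|\mu|,\epsilon)$ is small. In the basis $b_0,b_1/\|b_1\|$ the projected matrix is
$$\begin{bmatrix}O(\epsilon^2)&O(1)\\O(\epsilon^2)&\mu+O(\epsilon)\end{bmatrix},$$
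so both Ritz values are $O(\gamma)$. Also $\|\hat r\|=O(\epsilon\gamma)$, so (5.5) gives $\theta_+\theta'=\chi(0)=\theta^2(1+O(\gamma))$. As $\epsilon_+\asymp|\theta_+|$, we get
$$\epsilon_+\ge\epsilon^2/(C\gamma). \tag{5.9}$$
Apply Lemma 5.2 to $p_+$, the polynomial $\zeta-\theta'$ and $\vartheta=\theta_+$. Together with (5.7), it yields $|\mu_+-\theta_+|\le C\gamma^2$.

Assume that the run never enters $\Omega$. Then $\bar\delta\epsilon_+\le|\mu_+-\theta_+|$. Put $Q=\gamma/\epsilon\ge1$. Using (5.9) and enlarging $C$, we obtain
$$\gamma_+\le C\gamma^2,\qquad Q_+\le C\gamma\,Q^2 .$$
Count cycles from one at which $\gamma$ is small and $C\gamma\le1/2$. Then $C\gamma_j\le2^{-2^j}$, and hence
$$2^{-(j+1)}\log Q_{j+1}\le2^{-j}\log Q_j-\tfrac12\log2 .$$
This eventually contradicts $Q_j\ge1$. So the run enters $\Omega$, and part (a) applies from then on. ∎

**Remark 5.4 (No restarts).** Start the unrestarted method at (5.6). By Lemma 5.3, every Ritz vector has error $\epsilon(1+O(\epsilon^{1/m}))$ until the method breaks down or the search space exceeds dimension $n/2$.

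The search spaces are affected as well. In (5.4), $z$ is nearly orthogonal to $Uz,\dots,U^{k-1}z$, so the distance from $x_1$ to $V_k$ is $\asymp\epsilon^k$. With the same $k-1$ solves, Rayleigh quotient iteration has error $O(\epsilon^{2^{k-1}})$.

## 6. Scope of the results

Convergence of the simplified method is governed by the invertibility of the deflated pencil. Guaranteed convergence of the subspace method requires the stronger condition $0\notin\mathcal N$ and a tolerance no larger than $\nu$. We have not decided the borderline case $\tau=\nu>0$.

Theorem 4.1 concerns single-vector restarts and an open set of preconditioners chosen for the pencil. It does not say that every preconditioner fails, and the error at which the iteration stops may be very small. Theorem 5.1 concerns the matrices (5.1). Refined and randomised extractions [8, 13] are not covered.

The worst-case interpretation suggested in [6] does hold after a change in step 3. Let $s$ minimise the left-hand side of (2.1) over $V\cap h^\perp$, and take $x+s$ as the next iterate. Lemma 2.3 then gives the rate bound of the simplified method for every $\tau<1$.
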